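# Concave quadratic global minimization with an exponent below n/2 when constraints and linear variables are few

Claude

*Autonomous unpublished manuscript*

We consider the minimization, over a polytope given by $m$ inequalities, of a concave quadratic function with $n$ nonlinear and $k$ linear variables. The error allowed is $\varepsilon$ times the range of the objective. The worst case bound of Phillips and Rosen for this problem grows as $\varepsilon^{-n/2}$, whatever the value of $m$. We prove a bound that depends on $m$ and $k$ for a simple parallel branch and bound algorithm, which solves one convex quadratic program and otherwise only linear programs over the original feasible region. If $m\le 4n\varepsilon^{-\beta}$ and $2\beta k<n$, the number of linear programs is at most $(C_\beta\log(2/\varepsilon))^{n+1}\varepsilon^{-\gamma n}$, with an explicit $\gamma<1/2$. For $k=0$ and $\beta=1$ we obtain $\gamma<0.394$, whereas mesh methods and vertex enumeration both give an exponent close to $n/2$. For integral $2\beta$, and for methods that use convex underestimators on boxes or simplices, examples show that the condition $2\beta k<n$ cannot be weakened to allow equality. They also show that for $k=0$ the saving $1/2-\gamma$ is within a factor of two of the best possible.

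*Key words*: Global minimization, concave quadratic programming, branch and bound, worst case analysis, parallel algorithms.

## 1. Introduction

We study the problem

$$(\mathrm{GQ})\qquad \operatorname*{global\,min}_{(x,y)\in\Omega}\ \psi(x,y)=\varphi(x)+d^ty,\qquad \varphi(x)=c^tx-\tfrac12x^tQx,$$

where $x\in\mathbb R^n$, $y\in\mathbb R^k$, $n\ge1$ and $k\ge0$. The set $\Omega=\{(x,y):A_1x+A_2y\le b\}$ is nonempty and bounded. The number of its inequalities, *including any sign constraints*, is $m$. We take $Q$ to be symmetric positive definite, since null directions of a semidefinite $Q$ can be counted among the linear variables.

Let $\psi^*$ and $\psi_{\max}$ be the minimum and maximum of $\psi$ on $\Omega$, and let $\Delta=\psi_{\max}-\psi^*$. For $0<\varepsilon\le1$, a feasible point is *$\varepsilon$-approximate* if its value is at most $\psi^*+\varepsilon\Delta$.

Problem GQ is NP-hard even for $n=1$ (Pardalos and Vavasis, 1991). Phillips and Rosen (1988), building on Rosen and Pardalos (1986), gave a parallel algorithm that solves fewer than $2(n+1)(4n/\varepsilon)^{n/2}$ linear programs. Their error is measured against a scale factor $\Delta\varphi$ defined from an enclosing box. Since $\Delta\le2\Delta\varphi$, our criterion with $\varepsilon/2$ implies theirs.

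Vavasis (1992a, 1992b) obtained guarantees relative to $\Delta$ for concave and indefinite problems. Luo, Bai, Lim and Peng (2019) analyzed a branch and bound method for problems with few negative eigenvalues. Del Pia (2026) treats indefinite and mixed integer problems in the Turing model. These analyses rest on a mesh whose width is of order $\sqrt\varepsilon$, and such a mesh has of order $\varepsilon^{-n/2}$ cells.

For $k=0$ the problem is one of norm maximization (see Brieden et al., 2001, and Knauer, König and Werner, 2015), and a net of directions lowers the exponent only to $(n-1)/2$. The other classical approach is to list the vertices of $\Omega$. In fixed dimension there can be of order $m^{\lfloor (n+k)/2\rfloor}$ of them (McMullen, 1970). We know of no earlier worst case bound that improves on both approaches by an amount proportional to $n$ in the exponent.

This paper gives such a bound. Let $G(s)=s-1+e^{-s}$, which is positive for $s>0$. For any $\mu\ge\max\{2,\ln(m/n)\}$ put

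$$s=\max\Big\{0,\ \frac1{2\mu}\ln\frac1{\varepsilon\mu^2}-\frac kn\Big\},\qquad B=\varepsilon^{-n/2}\,e^{-n\mu G(s)}.\tag{1}$$

Our main result (Theorem 5) is that $O(\log(2n/\varepsilon))\,C^nB$ linear programs and one convex quadratic program suffice, where $C$ is an absolute constant. The new feature is the second factor of $B$. If $m\le4n\varepsilon^{-\beta}$ and $2\beta k<n$, it replaces the exponent $n/2$ by $\gamma n$, where

$$\gamma=\frac12-\beta\,G\Big(\frac1{2\beta}-\frac kn\Big)<\frac12 .\tag{2}$$

In particular, a problem without linear variables has $\gamma<1/2$ whenever $m/n$ is polynomial in $1/\varepsilon$. The constant $C$ is large, so the improvement is asymptotic. When $s=0$ we have $B=\varepsilon^{-n/2}$, and the exponent is not improved.

The proof rests on a dichotomy that holds at every scale. If many constraints are typically active near the optimum, the nearly optimal set is thin, and few boxes survive the next subdivision. If few are active, each surviving box can be located by naming a few constraints, so there cannot be many boxes. A differential inequality combines the two cases.

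Several ingredients are known. Counting nearly optimal boxes is a standard way to analyze branch and bound (Perevozchikov, 1990; Du and Kearfott, 1994). The integral we use is Hadwiger's (1975) formula for the Wills functional, with the envelope of Moreau (1965) in place of the squared distance. For projections onto convex sets, the relation between mean squared distance and face dimension appears in Meyer and Woodroofe (2000); see also Lotz et al. (2020).

Sections 2 and 3 present the underestimators and the algorithm. Section 4 bounds the number of surviving boxes by an integral, and Section 5 bounds that integral by counting faces. The convergence analysis is completed in Section 6. Section 7 constructs worst case problems, and Section 8 discusses parallel implementation.

## 2. The linear underestimators

A linear change of the variables $x$ leaves $m$, $n$, $k$ and $\Delta$ unchanged. We may therefore assume that

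$$\varphi(x)=c^tx-\|x\|^2,$$

where $\|\cdot\|$ is the Euclidean norm. Let $\Omega_x$ be the projection of $\Omega$ on the $x$-space, and fix a global minimizer $(x^*,y^*)$.

Let $R$ be a box with center $a$ and half-diagonal $r$. The function $\varphi(x)+\|x-a\|^2-r^2$ is affine. It is at most $\varphi$ on $R$ and equals $\varphi$ at the corners, so it is the underestimator used by Phillips and Rosen. As they do, we minimize it over all of $\Omega$. Up to the constant $r^2$, this is the linear program

$$(\mathrm{LU}_a)\qquad V(a)=\min_{(x,y)\in\Omega}\ \psi(x,y)+\|x-a\|^2 .$$

Clearly

$$\psi^*\le V(a)\le\psi^*+\|x^*-a\|^2 .\tag{3}$$

Let $(x^\circ,y^\circ)$ maximize $\psi$ on $\Omega$. Expanding $\psi$ about this point and using first order optimality gives $\psi(x,y)\le\psi_{\max}-\|x-x^\circ\|^2$ on $\Omega$. Hence

$$\|x-x^\circ\|\le\sqrt\Delta\qquad\text{for all }x\in\Omega_x.\tag{4}$$

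## 3. The parallel branch and bound algorithm

The algorithm subdivides all surviving boxes at once, so the boxes of one level are congruent.

**Alg($\psi,\Omega,\varepsilon$)**

1. Compute $\psi_{\max}$ by convex quadratic programming. Minimize and maximize each $x_i$ over $\Omega$, and let $h$ be the largest of the $n$ widths. If $h=0$, solve GQ as a linear program and stop.
2. Choose a box containing $\Omega_x$ whose sides all have lengths in $[h,2h]$. Let $\mathcal R_0$ consist of this box, and set $j:=0$.
3. Solve $\mathrm{LU}_a$ (in parallel) for the center $a$ of each box in $\mathcal R_j$. Let $V_j$ be the least optimal value, and let $v_j$ be a vertex of $\Omega$ at which it is obtained. Let $r_j$ be the half-diagonal of the boxes.
4. If $r_j^2\le\varepsilon(\psi_{\max}-\psi(v_j))$, stop. Return $v_j$ and the lower bound $\Gamma=V_j-r_j^2$.
5. Retain the boxes whose centers satisfy $V(a)\le V_j+r_j^2$. Split each into $2^n$ congruent boxes, and let $\mathcal R_{j+1}$ be the resulting family. Set $j:=j+1$ and go to 3.

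From now on assume $h>0$, so that $\Delta>0$ by (4). Put

$$\ell=\lceil\tfrac12\log_2(8n/\varepsilon)\rceil .$$

**Theorem 1.** *The algorithm executes step 5 at most $\ell$ times. Its output satisfies $\Gamma\le\psi^*\le\psi(v_j)\le\Gamma+\varepsilon\Delta$. Whenever step 5 is executed, $r_j^2>\varepsilon\Delta/2$, and each retained center satisfies $V(a)\le\psi^*+2r_j^2$.*

**Proof.** Suppose that a box of $\mathcal R_j$, with center $a$, contains $x^*$. This is true for $j=0$. By (3),

$$\psi^*\le\psi(v_j)\le V_j\le V(a)\le\psi^*+r_j^2 .$$

Thus $V(a)\le V_j+r_j^2$, and the box is retained if step 5 is reached. By induction these inequalities hold at every level. They give the bound on retained centers. Together with the test in step 4, they also give the bounds on the output.

If the test fails, then $r_j^2>\varepsilon(\Delta-r_j^2)$, so $r_j^2>\varepsilon\Delta/2$. By (4) we have $h\le2\sqrt\Delta$, and hence $r_j^2\le4^{-j}nh^2\le4^{1-j}n\Delta$. A failure therefore implies $4^j<8n/\varepsilon$, which holds for at most $\ell$ values of $j$. □

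## 4. A bound on the number of retained boxes

Fix $\mu\ge\max\{2,\ln(m/n)\}$. This parameter occurs only in the analysis. For $a\in\mathbb R^n$ and $r>0$ define

$$H(a)=\min_{(x,y)\in\Omega}\ \psi(x,y)-\psi^*+\mu\|x-a\|^2,\tag{5}$$

$$W(r)=\Big(\frac n{\pi r^2}\Big)^{n/2}\int_{\mathbb R^n}\exp\Big(-\frac{nH(a)}{\mu r^2}\Big)\,da .$$

The function $H$ is continuous and nonnegative, and it grows quadratically. Hence $W$ is finite and smooth. Let $N_j$ be the number of boxes retained at level $j$.

**Theorem 2.** *We have $N_j\le(\sqrt\pi\,e^6)^n\,W(r_j)$. Moreover, $W(r)\le e^{2n}$ for $r\ge\sqrt\Delta$.*

**Proof.** Write $r=r_j$, and consider a retained box with center $a$. Let $(x,y)$ solve $\mathrm{LU}_a$, and put $\alpha=\|x-a\|$. By Theorem 1,

$$0\le\psi(x,y)-\psi^*\le2r^2-\alpha^2 .$$

In particular $\alpha\le\sqrt2\,r$. For any $a'$ in the box,

$$H(a')\le\mu\big(2r^2-\alpha^2+(\alpha+r)^2\big)=\mu(3r^2+2\alpha r)\le6\mu r^2 .$$

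The longest side of the box has length at least $2r/\sqrt n$, so every side has length at least $r/\sqrt n$. The boxes have disjoint interiors. Integrating over them gives $W(r)\ge N_j\pi^{-n/2}e^{-6n}$.

Now let $r\ge\sqrt\Delta$, and write $z_+=\max\{z,0\}$. By (4),

$$H(a)/\mu\ge(\|a-x^\circ\|-r)_+^2\ge\tfrac12\|a-x^\circ\|^2-r^2 .$$

Hence $W(r)\le e^n2^{n/2}\le e^{2n}$. □

## 5. Bounds obtained from the faces of the feasible region

Fix $r>0$, and put

$$t=\frac{\mu r^2}n,\qquad Z=\int_{\mathbb R^n}e^{-H(a)/t}\,da .$$

Then $W(r)=(\pi t/\mu)^{-n/2}Z$. Let $\mathbb E$ denote expectation for the density $f=e^{-H/t}/Z$, and define

$$D(r)=\frac2t\,\mathbb E H\ \ge0 .$$

Differentiation under the integral sign gives

$$-r\frac{d}{dr}\ln W(r)=n-D(r).\tag{6}$$

Thus a large value of $D$ slows the growth of $W$ as $r$ decreases. The next theorem shows that $D$ must be large whenever $W$ is large. It is the only place where the number of inequalities is used.

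**Theorem 3.** *For every $r>0$,*

$$\ln W(r)\le\mu\big(k+D(r)\big)+n(2+\ln\mu).$$

**Proof.** *Step 1: the minimizer in (5).* The objective in (5) is $(\mu-1)\|x\|^2$ plus an affine function of $(x,y)$. It is convex, and all its minimizers have the same $x$-part, which we denote by $p(a)$. Adding the quadratic growth inequalities at the minimizers for $a$ and $a'$ gives

$$(\mu-1)\|p(a)-p(a')\|^2\le\mu\,(a-a')^t(p(a)-p(a')).$$

So $p$ is Lipschitz. By Danskin's (1967) theorem $H$ is continuously differentiable. Since also $\psi\ge\psi^*$ on $\Omega$, we have

$$\nabla H(a)=2\mu(a-p(a)),\qquad H(a)\ge\mu\|a-p(a)\|^2 .\tag{7}$$

*Step 2: the formula on a face.* Order the nonempty faces of $\Omega$, including $\Omega$ itself. Let $F(a)$ be the first face whose relative interior contains a minimizer of (5). The sets $\{a:F(a)=F\}$ are semialgebraic, hence measurable.

Suppose that $F(a)=F$. The objective of (5) is then stationary along $\operatorname{aff}F$ at that minimizer. In particular, $d^t\eta=0$ for every direction of the form $(0,\eta)$ parallel to $F$. It follows that on $\operatorname{aff}F$ the function $c^tx+d^ty$ is an affine function of $x$ alone.

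Write the projection of $\operatorname{aff}F$ on the $x$-space as $x_F+L_F$, where $L_F$ is a linear subspace. Completing the square, we can choose $x_F$ so that

$$\psi(x,y)=\text{const}-\|x-x_F\|^2\qquad\text{on }\operatorname{aff}F .$$

The point $x_F$ depends only on $F$. Let $\Pi$ be the orthogonal projector onto $L_F$. Stationarity says that $p(a)-x_F=\mu\Pi(p(a)-a)$, and therefore

$$p(a)=x_F+\frac\mu{\mu-1}\,\Pi(a-x_F).\tag{8}$$

This gives

$$a-p(a)=(I-\Pi)(a-x_F)-\frac1{\mu-1}\,\Pi(a-x_F).$$

The two terms are orthogonal and $\mu\ge2$, so

$$\|a-x_{F(a)}\|\le(\mu-1)\|a-p(a)\| .\tag{9}$$

A Lipschitz map that agrees with an affine map on a measurable set has the same derivative almost everywhere on that set. Thus (8) also gives, for almost every $a$,

$$\dim F(a)\ge\dim L_{F(a)}=(1-1/\mu)\operatorname{div}p(a).\tag{10}$$

*Step 3: the mean codimension.* The vector field $(a-p(a))e^{-H(a)/t}$ is locally Lipschitz. Both it and its derivative have Gaussian decay, so its divergence has integral zero. Using (7), we obtain

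$$J:=n-\mathbb E\operatorname{div}p=\frac{2\mu}t\,\mathbb E\|a-p(a)\|^2,\qquad 0\le J\le D(r).$$

Write $\operatorname{codim}F=n+k-\dim F$. By (10),

$$\mathbb E\operatorname{codim}F(a)\le n+k-(1-1/\mu)(n-J)\le k+D(r)+n/\mu .\tag{11}$$

*Step 4: counting faces.* The affine hull of a face of codimension $i$ is obtained by turning $i$ of the $m$ inequalities into equations, and this hull determines the face. Since $me^{-\mu}\le n$,

$$\sum_Fe^{-\mu\operatorname{codim}F}\le\sum_{i=0}^m\binom mi e^{-\mu i}=(1+e^{-\mu})^m\le e^n .$$

Summing over the faces that occur as some $F(a)$, define

$$f_0(a)=e^{-n}\sum_Fe^{-\mu\operatorname{codim}F}\,(\pi\mu t)^{-n/2}\exp\Big(-\frac{\|a-x_F\|^2}{\mu t}\Big).$$

Then $\int f_0\le1$. Jensen's inequality gives $\mathbb E\ln(f_0/f)\le0$, that is,

$$\ln Z\le\mathbb E\big[-\ln f_0(a)-H(a)/t\big].$$

We bound $f_0(a)$ from below by its term with $F=F(a)$. By (9) and (7),

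$$\|a-x_{F(a)}\|^2/(\mu t)\le H(a)/t .$$

Hence

$$\ln Z\le n+\mu\,\mathbb E\operatorname{codim}F(a)+\tfrac n2\ln(\pi\mu t).$$

Subtracting $\frac n2\ln(\pi t/\mu)$ and applying (11) completes the proof. □

## 6. Convergence analysis

We now integrate (6). Define

$$w(u)=\ln W(\sqrt\Delta\,e^{-u}),\qquad u_1=\frac{\mu k}n+\ln\mu .$$

Theorem 3 and the inequality $D\ge0$ give $D\ge(w-2n-nu_1)_+/\mu$. By (6),

$$w'(u)\le n-\frac1\mu\big(w(u)-2n-nu_1\big)_+ ,\tag{12}$$

and Theorem 2 gives $w(0)\le2n$. The corresponding differential equation, with initial value $2n$, has the solution

$$\omega(u)=2n+nu-n\mu\,G\big((u-u_1)_+/\mu\big).$$

Indeed, $\omega(u)=2n+nu$ for $0\le u\le u_1$, and

$$\omega(u)=2n+nu_1+n\mu\big(1-e^{-(u-u_1)/\mu}\big)\qquad\text{for }u\ge u_1.$$

The right side of (12) is Lipschitz in $w$, so the comparison principle applies. With Theorem 2 for $u\le0$, this proves the following.

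**Theorem 4.** *For every real $u$ we have $w(u)\le\omega(u_+)$. The function $\omega$ satisfies $0<\omega'\le n$ on $[0,\infty)$.*

Let $u_\varepsilon=\frac12\ln(1/\varepsilon)$. Comparison with (1) shows that $e^{\omega(u_\varepsilon)}=e^{2n}B$. Whenever step 5 is executed, Theorem 1 gives $\ln(\sqrt\Delta/r_j)<u_\varepsilon+\frac12\ln2$. Theorem 4 then yields

$$W(r_j)\le2^{n/2}e^{2n}B .$$

By Theorem 2, the number of linear programs at the next level is

$$2^nN_j\le(2\sqrt{2\pi}\,e^8)^nB .$$

There are at most $\ell$ such levels. Step 1 and level 0 use $2n+1$ further linear programs. We have proved our main result.

**Theorem 5.** *Let $0<\varepsilon\le1$ and $\mu\ge\max\{2,\ln(m/n)\}$, and define $B$ by (1). The algorithm finds an $\varepsilon$-approximate vertex for GQ, and a lower bound on $\psi^*$ within $\varepsilon\Delta$ of its value. It solves one convex quadratic program and at most*

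$$2n+1+\ell\,C^nB$$

*linear programs over $\Omega$, where $C=2\sqrt{2\pi}\,e^8<15000$.*

**Corollary.** *Let $\beta>0$, and suppose that $m\le4n\varepsilon^{-\beta}$ and $2\beta k<n$. With $\gamma$ given by (2), the number of linear programs is at most*

$$2n+1+\ell\,C^ne^{2(n+k)}\big(2+\beta\ln(1/\varepsilon)\big)^n\,\varepsilon^{-\gamma n}.$$

*For $k=0$ we have $\gamma=\beta(1-e^{-1/(2\beta)})\le\frac12-\frac1{2(4\beta+1)}$.*

**Proof.** Take $\mu=2+\beta\ln(1/\varepsilon)$, and put $s_0=1/(2\beta)-k/n>0$. Then $s\le s_0$. Also

$$B\le\mu^n\exp\big(\mu\,[\,k+n(1-e^{-s})\,]\big).$$

For $s>0$ this is an identity, and for $s=0$ it says that $u_\varepsilon\le u_1$. Replace $s$ by $s_0$. The bracket is then at most $n+k$, and it equals $\gamma n/\beta$. This gives the first claim. The second follows from $1-e^{-z}\le2z/(2+z)$ for $z\ge0$. □

For fixed $\beta$ the bound is at most $(C_\beta\log(2/\varepsilon))^{n+1}\varepsilon^{-\gamma n}$. Its prefactor contains no term $n^{\Omega(n)}$ when $1/\varepsilon$ is polynomial in $n$. For example, if $k=0$, $m\le n^2$ and $\varepsilon=1/n$, the count is at most $n^{(0.394+o(1))n}$. The mesh and vertex bounds are both at least $n^{(1/2-o(1))n}$ in that case.

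The theorem can also be useful when $k$ is large. The quantities $H$ and $\Delta$ depend only on the image of $\Omega$ under the map $(x,y)\mapsto(x,d^ty)$. Theorem 5 and its corollary therefore remain valid with $k$ replaced by 1 and $m$ replaced by the number of inequalities describing this image. The algorithm does not need that description.

Two elementary estimates complete the analysis. The first shows that the same algorithm matches the vertex bound up to a factor $\ell C^n$. The second covers the test problems of Phillips and Rosen, which have few rows.

**Theorem 6.** *In Theorem 5, $B$ may be replaced by the number of vertices of $\Omega$. Suppose that $Q$ is diagonal and that $\Omega$ is defined by $x\ge0$, $y\ge0$ and $m_0\le n$ other inequalities. Then $B$ may also be replaced by $\varepsilon^{-m_0/2}$.*

**Proof.** As in the proof of Theorem 2, each retained center lies within $\sqrt2\,r_j$ of the $x$-part of a vertex. Boxes whose centers are within $3r_j$ of a given point lie in a ball of radius $4r_j$. Comparing volumes, there are at most $(4\sqrt{2\pi e})^n<17^n$ of them. This proves the first claim.

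In the second case the normalization of Section 2 only rescales the coordinates, and a vertex has at most $m_0$ nonzero coordinates. The $x$-parts of the vertices thus lie in at most $2^n$ subspaces of dimension $m_0$. By (4), those in one subspace can be covered by

$$(1+2\sqrt\Delta/r_j)^{m_0}\le(4/\sqrt\varepsilon)^{m_0}$$

balls of radius $r_j$. Hence $2^nN_j\le272^n\varepsilon^{-m_0/2}$. □

## 7. Worst case problems

We next ask how far the corollary could be improved by another subdivision rule. An *$\varepsilon$-certificate* is a finite family of polytopes $R\subset\mathbb R^n$ covering $\Omega_x$, together with convex functions $\varphi_R\le\varphi$ on $R$, such that

$$\varphi_R(x)+d^ty\ge\psi^*-\varepsilon\Delta\qquad\text{whenever }(x,y)\in\Omega\text{ and }x\in R .$$

The discarded and final boxes of our algorithm form such a certificate. So do the cells of any rectangular or simplicial method that proves $\varepsilon$-optimality using convex underestimators of $\varphi$ on its cells.

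The examples use the classical lifting to a paraboloid (see Edelsbrunner and Seidel, 1986). Fix an integer $q\ge1$, and let $\nu=\lfloor\varepsilon^{-1/2}\rfloor$. Let $T$ be the set of $(\xi,\eta)\in[0,1]^q\times\mathbb R$ satisfying $\eta\le q$ and

$$\eta\ge\sum_{i=1}^q\Big(\frac{2j_i+1}\nu\,\xi_i-\frac{j_i(j_i+1)}{\nu^2}\Big)\qquad\text{for all }j\in\{0,\dots,\nu-1\}^q .$$

The largest right side is the piecewise linear interpolant of $\|\xi\|^2$ on the grid $\{0,1/\nu,\dots,1\}^q$. Thus $0\le\eta-\|\xi\|^2\le q$ on $T$, and the value zero is attained above each grid point.

Let $S\subset\mathbb R^{q+1}$ be the image of $T$ under the projective map

$$(\xi,\eta)\mapsto\zeta=\frac{(2\xi,\ \eta-1)}{1+\eta}.$$

On $S$ we have

$$0\le1-\|\zeta\|^2=\frac{4(\eta-\|\xi\|^2)}{(1+\eta)^2}\le1 .$$

Each of $T$ and $S$ is described by $\nu^q+2q+1$ inequalities.

**Theorem 7.** *Let $q\ge1$ and $k,g\ge0$ be integers with $n=kq+g(q+1)\ge1$, and let $0<\varepsilon\le1$. There is a problem GQ with $n$ nonlinear variables, $k$ linear variables and $m\le4n\varepsilon^{-q/2}$ for which the polytopes of any $\varepsilon$-certificate have, in total, at least*

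$$\big(e(2q+3)\big)^{-n}\,\varepsilon^{-(n-g)/2}$$

*vertices. If these polytopes are boxes or simplices, their number is at least $2^{-n}$ times this quantity.*

**Proof.** Take $\Omega=T^k\times S^g$. Let $\psi$ be the sum of $\eta-\|\xi\|^2$ over the copies of $T$ and of $1-\|\zeta\|^2$ over the copies of $S$. The additive constant is immaterial, and the linear variables are the $k$ variables $\eta$. Then $\psi^*=0$ and $\Delta\le n$. Also

$$m\le(n/q)(\nu^q+2q+1)\le4n\varepsilon^{-q/2}.$$

Choosing one grid point in each factor gives a set $X$ of $x$-parts of global minimizers, with

$$|X|=(\nu+1)^{n-g}\ge\varepsilon^{-(n-g)/2}.$$

Let $x\in X$ lie in a polytope $R$ of the certificate. Write $x=\sum_i\theta_iz_i$ as a convex combination of vertices of $R$. Then

$$\varphi(x)-\varepsilon\Delta\le\varphi_R(x)\le\sum_i\theta_i\varphi(z_i)=\varphi(x)-\sum_i\theta_i\|z_i-x\|^2 .$$

Some vertex of $R$ is therefore within $\sqrt{\varepsilon n}$ of $x$.

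It remains to bound the number of points of $X$ within this distance of a given point $z$. That number is at most

$$e^n\sum_{x\in X}e^{-\|x-z\|^2/\varepsilon},$$

and the sum is a product over the factors of $\Omega$. Since $1/\nu\ge\sqrt\varepsilon$, a factor $T$ contributes at most $(1+\sqrt\pi)^q$.

In a factor $S$, the images of two grid points satisfy

$$\|\zeta-\zeta'\|=\frac{2\|\xi-\xi'\|}{\sqrt{(1+\|\xi\|^2)(1+\|\xi'\|^2)}}\ge\frac{2\|\xi-\xi'\|}{1+q}.$$

Choose $\zeta'$ to be the image nearest to the corresponding block of $z$. Every image $\zeta$ is then at distance at least $\|\zeta-\zeta'\|/2\ge\|\xi-\xi'\|/(1+q)$ from that block. The factor contributes at most $(1+(1+q)\sqrt\pi)^q\le(2q+3)^q$.

Each vertex thus accounts for at most $(e(2q+3))^n$ points of $X$. Finally, a box or a simplex has at most $2^n$ vertices. □

Put $\beta=q/2$. The case $g=0$ has $2\beta k=n$ and requires the full exponent $n/2$. So the strict inequality in the corollary is necessary for these methods.

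The case $k=0$ requires the exponent

$$n\Big(\frac12-\frac1{2(2\beta+1)}\Big).$$

The saving $1/2-\gamma$ in the corollary is therefore more than half of the largest saving possible. Table 1 compares the bounds.

**Table 1.** Exponent of $1/\varepsilon$ divided by $n$, for $k=0$, $m\le4n\varepsilon^{-\beta}$ and large $n$.

| $\beta$ | Mesh | Vertex bound | Corollary (upper) | Theorem 7 (lower) |
|---|---|---|---|---|
| 1 | 0.5 | 0.5 | 0.394 | 0.333 |
| 2 | 0.5 | 1.0 | 0.443 | 0.400 |
| 3 | 0.5 | 1.5 | 0.461 | 0.428 |

Theorem 7 concerns certificates of the stated form. It is not a lower bound on the running time of arbitrary algorithms.

## 8. Parallel implementation

All linear programs have the feasible region $\Omega$, so each level is a single multiple-cost-row linear program. The only communication within a level is the computation of $V_j$ and $v_j$. By Theorem 1, the whole computation consists of at most $\ell+2$ batches of independent subproblems.

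For rational data, $Q$ can be diagonalized over the rationals by symmetric Gaussian elimination. The remaining scaling of the coordinates need not be carried out. If the initial box is rational in the unscaled coordinates, then so are all centers and cost rows, and so is $r_j^2$. Their encoding lengths are polynomial in the input length and $\log(1/\varepsilon)$.

Step 1 takes polynomial time (Kozlov, Tarasov and Khachiyan, 1980). The total work is therefore the count in Theorem 5 multiplied by a polynomial, of degree independent of $n$, in the input length and the encoding length of $\varepsilon$. We report no computational experiments.

## 9. Conclusions

A uniform branch and bound method has a worst case exponent below $n/2$ when $m\le4n\varepsilon^{-\beta}$ and $2\beta k<n$. This includes all problems without linear variables in which $m/n$ is polynomial in $1/\varepsilon$. For integral $2\beta$, the threshold $2\beta k=n$ is exact among rectangular and simplicial methods with convex underestimators. We have not determined the best exponent below the threshold. For $k=0$ and $\beta=1$, its value for such methods lies between $n/3$ and $0.394\,n$ when $n$ is a multiple of 3.
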